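# Lazy Refitting for Online Outlier-Robust PCA: Θ(k log log γ) Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual-based algorithms for online outlier-robust PCA work in phases, during each of which the embedding map stays fixed. Their guarantees allow $k\log\gamma$ phases or more, where $k$ is the target rank and $\gamma$ is the signal-to-noise ratio of the inliers. We ask how many phases the problem itself requires, and show that the answer is $\Theta(k\log\log\gamma)$. The upper bound is deterministic, makes one pass, and tolerates adversarial outliers. The lower bound holds for randomized algorithms, and for $k\ge2$ and large $\gamma$ it holds for arbitrary nonlinear maps. As a consequence, for constant $k$ and $z$ outliers, only $O(z\log\log\gamma)$ points need to be marked if the verdict on a point may wait until its phase ends. The key fact is that an outdated projection remains nearly isometric on the data until the signal-to-noise ratio has been squared.

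## 1. Introduction

In online principal component analysis (PCA), each arriving point receives an irrevocable low-dimensional code. The codes are judged by how well a single isometry, chosen in hindsight, maps them back to the data. The usual algorithms hold a linear encoder and replace it from time to time. A replacement requires the model to be refitted and sent to wherever the encoding takes place, so the number of replacements is a natural cost.

**Online PCA.** Boutsidis et al. (2015) introduced this model and obtained additive error. Bhaskara et al. (2019) obtained relative error by residual-based sampling, and Braverman et al. (2020) combined their method with online ridge leverage scores. These algorithms only append directions to a subspace, so they change the encoder as the dimension grows.

**Online Robust PCA.** The closest work is Zhu & Shen (2022), who allow $z$ outliers and let the algorithm mark points that it need not reconstruct. They prove a bound of $O(k\log\gamma)$ on the number of phases and derive their dimension, error and number of marks from it. Using an example of Bhaskara et al., they also show that the logarithm is nearly unavoidable for residual-based sampling. That example does not address other algorithms.

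**Algorithms That Rarely Change.** Woodruff & Zhou (2026) maintain a subspace that is $(1+\epsilon)$-optimal at all times, and prove that its total squared movement can be forced to be $\Omega(\frac k\epsilon\log\frac nk)$. They charge for projection error, and no codes are committed. In linear bandits, updating when a determinant doubles gives logarithmically many updates (Abbasi-Yadkori et al., 2011). Doubly logarithmic switching is known for stochastic bandits (Cesa-Bianchi et al., 2013). We know of no such bound for adversarial online PCA. Table 1 compares the guarantees.

### 1.1. Main results

Let $A\in\mathbb R^{d\times n}$ have columns $A_i$, split into inliers $A_{\rm in}$ and outliers $A_{\rm out}$. Put $\mathrm{OPT}_k=\|A_{\rm in}-\mathrm{SVD}_k(A_{\rm in})\|_F^2$.

**Assumption 1.** The columns arrive in adversarial order and are read once.

**Assumption 2.** There are parameters $z$, $\xi>0$ and $\gamma\ge16$, known to the algorithm, such that $|A_{\rm out}|\le z$, $\mathrm{OPT}_k\le\xi$ and $\|A_{\rm in}\|_F^2\le\gamma\xi$.

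An algorithm holds an *encoder* $f:\mathbb R^d\to\mathbb R^r$. It may replace $f$ after seeing a point, and it embeds $A_i$ as $Y_i=f(A_i)$. The number of *phases* is one plus the number of replacements. The *error* on a set $I$ of points is

$$\min_{\Phi^T\Phi=I_r}\ \sum_{i\in I}\|A_i-\Phi Y_i\|^2 .$$

Let $M$ be the set of marked points. Our upper bounds count the error on all unmarked points, including outliers. Our lower bounds count it only on $A_{\rm in}\setminus M$, as Zhu & Shen do. All our encoders are linear contractions.

We begin with the case $z=0$.

**Theorem 1.** *Without outliers, a deterministic algorithm that marks no points achieves either of the following.*

1. *For $\epsilon\in(0,1]$: error at most $\mathrm{OPT}_k+\epsilon\xi$, dimension $O(k/\epsilon)$, and $O(k\log\log\gamma+k/\epsilon^2)$ phases.*
2. *For $\alpha\ge10$: error at most $\alpha\xi$, dimension at most $48k$, and $O\big(k\log(2+\frac{\log\gamma}{\log\alpha})\big)$ phases.*

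The number of phases in the second bound is optimal jointly in $k$, $\gamma$ and $\alpha$. In both of our lower bounds, $d$ is sufficiently large in terms of the other parameters.

**Theorem 2.** *Fix $\alpha\ge1$, a dimension $r$, and any finite budget of marks. Suppose that on every outlier-free input, with probability at least $1/2$, a randomized algorithm respects the budget, has error at most $\alpha\xi$, and uses at most $P$ phases. If $\gamma\ge q^{18}$, then*

$$P=\Omega\Big(k\log\frac{\log\gamma}{\log q}\Big),$$

*where (i) $q=2^{19}\alpha$ if the encoders are linear contractions, and (ii) $q=2^{19}\alpha r$ if they are arbitrary functions and $k\ge2$.*

Outliers increase the number of phases by at most a constant factor. Like Zhu & Shen, we consider $z\ge k$.

**Theorem 3.** *Let $z\ge k$, $\epsilon\in(0,1]$ and $P=k\log\log\gamma+k/\epsilon^2$. A deterministic algorithm achieves error at most $\mathrm{OPT}_k+\epsilon\xi$, dimension $O(k/\epsilon)$ and $O(P)$ phases in each of the following modes.*

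1. *Each point is embedded or marked on arrival, and $|M|=O(z\log\gamma+z/\epsilon)$.*
2. *Each point is embedded on arrival, and may be marked until its phase ends. Then $|M|=O(z\min\{P,\ \log\gamma+1/\epsilon\})$.*
3. *Up to $O(z/\epsilon)$ points at a time may wait for their codes, and $|M|=O(z/\epsilon)$.*

Mode 1 is the model of Zhu & Shen. For constant $k$ and $\epsilon$, mode 2 lowers the number of marks from $z\log\gamma$ to $z\log\log\gamma$. The next result shows that this gain needs the delayed verdict when phases are few.

**Theorem 4.** *Let $k\ge2$ and $\alpha\ge1$. Suppose a deterministic algorithm with linear encoders works in mode 1, always has error at most $\alpha\xi$, and always uses at most $P\le z$ phases. Then on some input*

$$|M|\ \ge\ \frac{z}{4P}\Big(\frac{\log\gamma}{\log(10\alpha P)}-P-3\Big).$$

For constant $\alpha$ and $P=O(\log\log\gamma)$, this is $z(\log\gamma)^{1-o(1)}$.

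*Table 1. Guarantees when $\xi$ is known. Constant factors are omitted in the phases, dimension and marks.*

| Work | Phases | Dimension | Marks | Error |
|---|---|---|---|---|
| Boutsidis et al. (2015) | $k/\epsilon^2$ | $k/\epsilon^2$ | not robust | $\mathrm{OPT}_k+\epsilon\gamma\xi$ |
| Bhaskara et al. (2019) | $k\,\mathrm{polylog}(\gamma)/\epsilon^2$ | as phases | not robust | $\mathrm{OPT}_k+\epsilon\xi$ |
| Zhu & Shen (2022) | $k\log\gamma$ | as phases | $z\log\gamma$ | $O(\xi\log\gamma)$ |
| Zhu & Shen, two passes | $k\log^3\gamma/\epsilon^2$ | as phases | $z\log\gamma$ | $\mathrm{OPT}_k+\epsilon\xi$ |
| Theorem 3, mode 1 | $P=k\log\log\gamma+k/\epsilon^2$ | $k/\epsilon$ | $z\log\gamma+z/\epsilon$ | $\mathrm{OPT}_k+\epsilon\xi$ |
| Theorem 3, mode 2 | $P$ | $k/\epsilon$ | $zP$ | $\mathrm{OPT}_k+\epsilon\xi$ |

### 1.2. Overview of main techniques

**1) An outdated encoder errs only to second order.** Take $k=1$ and unit noise. Data of norm $\sigma$ determine their direction to within an angle $\theta\approx1/\sigma$. A later point of norm $\sigma'$ has residual $\sigma'\theta$, which is too large once $\sigma'\gg\sigma$. The length of its code, however, is wrong by only $\sigma'\theta^2$, and the decoder can correct the direction. The encoder therefore survives until $\sigma'\approx\sigma^2$. Lemma 6 proves a matrix version that needs no spectral gap.

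**2) A doubly logarithmic potential.** In higher rank, the directions grow at different speeds and also rotate. An integral formula for the matrix square root shows that whenever the signal has been squared in some direction, a sum of doubly logarithmic functions of the eigenvalues has grown by a constant.

**3) Refitting by rotation.** The new encoder is the transpose of the best decoder so far. This is a block power step (cf. Mitliagkas et al., 2013), normalized by the orthogonal Procrustes solution (Schönemann, 1966). As in Boutsidis et al., we append a direction when too much residual has accumulated. We select it with a barrier potential, in the spirit of Batson et al. (2012).

**4) Delay costs nothing within a phase.** Suspicious points wait until later data support them. We measure support by capping leverage scores, an idea from Cohen et al. (2015). If a point is cleared before the encoder changes, the code it received on arrival was already correct.

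### 1.3. Notations

Logarithms are natural. For $C\succeq0$ with eigenvalues $\lambda_1(C)\ge\lambda_2(C)\ge\cdots$, let

$$t_j(C)=\sum_{i>j}\lambda_i(C),\qquad F_\Lambda(C)=\sum_i\min\{\lambda_i(C),\Lambda\}=\min_{j\ge0}\big(t_j(C)+j\Lambda\big).$$

Both are monotone in the order $\preceq$. The *covariance* of a list of vectors is $\sum aa^T$. A *frame* is a matrix with orthonormal columns. Codes are padded with zeros as needed. We assume exact real arithmetic, including eigendecompositions and one-dimensional root finding.

### 1.4. Roadmap

Section 2 gives the algorithms, Section 3 states their guarantees, and Section 4 lists open questions. The appendices contain the full proofs.

## 2. Main Algorithms

### 2.1. Lazy refitting

Algorithm 1 has parameters $\lambda>0$, $\delta\in(0,1]$ and $c\ge2$. It keeps a frame $V$ and a matrix $H\succeq\lambda I$ that records the signal in the coordinates of $V$. A *round* is the time between two refits. During a round, $S$ equals $VHV^T$ plus the covariance of the new data. Define

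$$K=V^TSV,\qquad R=S-SVK^{-1}V^TS. \tag{1}$$

We call $S$ *safe* if

$$\operatorname{tr}R<\delta\lambda\qquad\text{and}\qquad(\lambda K)^{1/2}\prec cH. \tag{2}$$

When $V$ is empty, $R=S$ and the second condition is vacuous. One large point can overshoot (2), so we feed each point in weighted pieces and average their codes.

**Algorithm 1** Online PCA with Lazy Refitting

```
Require: λ, δ, c.
V, H ← empty;  S ← 0;  Z ← 5λI
for each arriving point a do
    y ← 0;  u ← 1
    while u > 0 do
        w ← least w in (0,u] with S + w·aaᵀ unsafe, or u if there is none
        S ← S + w·aaᵀ;  y ← y + w·Vᵀa;  u ← u − w
        if S is unsafe then                                    (refit)
            Z ← Z − R, with R as in (1)
            H ← (VᵀS²V)^(1/2);  V ← S V H⁻¹
            while some unit x ⊥ V has xᵀZ⁻¹x > 1/(2λ) do       (append)
                V ← [V, x];  H ← diag(H, λ);  Z ← Z + λ·xxᵀ
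            S ← V H Vᵀ
    output y
```

After a refit we have $R=0$ and $K=H\succeq\lambda I$, so $S$ is safe. Both $K$ and $R$ increase with $w$, so finding $w$ is a monotone search.

A point that causes no refit is encoded by $V^T$. Any other point is encoded by a convex combination of transposed frames, which we count as a separate encoder. Hence $N$ refits give at most $2N+1$ phases, and every encoder is a linear contraction.

### 2.2. The waiting room

Algorithm 2 decides which points reach Algorithm 1, and when. It maintains weights $w_t\in[0,1]$ and the quantities

$$Q=\mu I+\sum_t w_tA_tA_t^T,\qquad \tau_t=A_t^TQ^{-1}A_t .$$

**Algorithm 2** Online Outlier-Robust PCA with a Waiting Room

```
Require: k, z, ξ, γ, ε.
ρ ← k/z;  μ ← εξ/(12k)
start Algorithm 1 with λ = μ/6, δ = ε/8, c = 2
for each arriving point A_i do
    if ‖A_i‖² > γξ/z then reject A_i
    else put A_i in the room with w_i ← 0
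    while some A_t in the room has w_t·τ_t < ρ/2 do
        w_t ← min{1, ρ/τ_t}, and update Q
        if w_t = 1 then release A_t from the room to Algorithm 1
```

Each raise after a point's first either releases it or at least doubles its weight, so the loop terminates. The first raise after an arrival concerns the new point. If that raise releases it, we say it is *released at once*, and we output the code that Algorithm 1 gives it. Rejected points are always marked. The modes differ as follows.

1. Every point that is not released at once is marked on arrival.
2. Every such point receives the provisional code $V^TA_i$ on arrival. It is marked if a refit occurs, or the stream ends, before Algorithm 1 has finished processing it.
3. A point receives its code upon release. Points still in the room at the end are marked.

Marking does not affect the weights or the releases.

## 3. Performance Guarantee

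### 3.1. Lazy refitting

Define

$$\psi(x)=4\log(c/2)+\log(1+x),\qquad \omega(x)=\log\frac{\psi(x)}{\psi(1)} .$$

The function $\psi$ is concave and increasing with $\psi(0)\ge0$, so $\psi(x)/x$ is nonincreasing. Hence $\omega$ is concave and increasing, $\omega(1)=0$, and $\omega(x)\le x$ for $x\ge1$.

**Theorem 5.** *Run Algorithm 1 on a stream with covariance $C$, and put $F=F_{6\lambda}(C)$. The error is at most $(1+c^2\delta)F$, and $V$ has at most $4F/\lambda$ columns. For every integer $j\ge1$, the number of refits is at most*

$$\frac{F}{\delta\lambda}+8j\,\omega\Big(1+\frac{\operatorname{tr}C+4F}{j\lambda}\Big)+\frac{8\,(t_j(C)+4F)}{\lambda}.$$

The proof rests on two lemmas. The first bounds the cost of a round.

**Lemma 6.** *Let $V$ be a frame, $H\succ0$ and $S\succeq VHV^T$. Define $K,R$ by (1), and put $H'=(V^TS^2V)^{1/2}$ and $V'=SV(H')^{-1}$. Then $V'$ is a frame, and*

$$R\succeq0,\qquad RV=0,\qquad H'\succeq K\succeq H,\qquad V'H'V'^T\preceq S-R .$$

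*If moreover $(\lambda K)^{1/2}\preceq cH$, then*

$$\operatorname{tr}S+\operatorname{tr}K-2\operatorname{tr}H'\ \le\ \operatorname{tr}R+\frac{c^2}{\lambda}(\operatorname{tr}R)^2. \tag{3}$$

The second measures progress through the potential $\Omega(H)=\operatorname{tr}\omega(H/\lambda)$.

**Lemma 7.** *If $K\succeq H\succeq\lambda I$ and $(\lambda K)^{1/2}\not\prec cH$, then $\Omega(K)-\Omega(H)>1/8$.*

*Proof Sketch of Theorem 5.* The left side of (3) is exactly the error added by a round. The barrier matrix $Z$ keeps the sum of $\operatorname{tr}R$ over all rounds below $F$, and it limits the number of appended columns. Each round either spends $\delta\lambda$ of that sum or raises $\Omega$ by $1/8$. Appendix A gives the details.

### 3.2. The waiting room

Fix an optimal $k$-dimensional subspace for the inliers. An inlier is *clean* if its squared distance to this subspace is at most $\rho\mu/4$. At most $4\xi/(\rho\mu)=48z/\epsilon$ inliers are not clean. Write $\Sigma=Q-\mu I$.

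**Lemma 8.** *Algorithm 2 has the following properties.*

1. *At most $2z$ points are rejected, and $\operatorname{tr}\Sigma\le2\gamma\xi$.*
2. *$F_\mu(\Sigma)\le\mathrm{OPT}_k+\epsilon\xi/4$ and $t_{4k}(\Sigma)\le4\xi$.*
3. *Between arrivals, the room holds at most $4z$ clean points.*
4. *Only $O(z\log\gamma+z/\epsilon)$ points are not released at once.*

Theorem 3 follows by applying Theorem 5 to the released points; see Appendix B.

## 4. Conclusion and Future Work

The number of phases needed for constant-factor online PCA, with or without outliers, is $\Theta(k\log\log\gamma)$. Residual-based methods use more because they keep the subspace accurate, whereas the objective only asks that the encoder preserve the geometry of the data.

Three questions remain open. First, we do not know whether the additive term $k/\epsilon^2$ in the number of phases is necessary. Second, we have no lower bound that grows with $\gamma$ for the marks in mode 2, so $O(z)$ marks may be possible. Third, Algorithm 2 stores $O(d^2+dz/\epsilon)$ numbers, and it would be useful to remove the dependence on $z$.

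## A. Omitted Proofs for Lazy Refitting

### A.1. Proof of Lemma 6

If $V$ is empty, then $R=S$ and all claims are immediate. Otherwise $K\succeq H\succ0$. Put

$$X=SVK^{-1},\qquad T=X-V,\qquad \Gamma=T^TT .$$

Since $V^TX=I$, we have $V^TT=0$ and $X^TX=I+\Gamma$. Expanding the product gives

$$R=S-XKX^T=(I-XV^T)\,S\,(I-XV^T)^T\succeq THT^T, \tag{4}$$

where the last step uses $S\succeq VHV^T$. Also $RV=SV-XK=0$.

Next, $(H')^2=K(I+\Gamma)K\succeq K^2$. The square root is operator monotone, so $H'\succeq K$. Thus $V'$ is well defined, and $V'H'=SV=XK$ is a polar decomposition. It follows that

$$V'H'V'^T=XK(H')^{-1}KX^T\preceq XKX^T=S-R .$$

We turn to (3). The trace of $H'$ is the nuclear norm of $XK$, so $\operatorname{tr}H'\ge\operatorname{tr}(\Psi^TXK)$ for every frame $\Psi$. Therefore

$$\operatorname{tr}S+\operatorname{tr}K-2\operatorname{tr}H'\le\operatorname{tr}R+\|(X-\Psi)K^{1/2}\|_F^2 .$$

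Rotate the code coordinates so that $K=\operatorname{diag}(\kappa_1\ge\kappa_2\ge\cdots)$. Obtain $\Psi$ from $X$ by Gram–Schmidt, in this order. Then $X_j=p_j+s_j\Psi_j$, where $p_j$ is the projection of $X_j$ onto the span of the earlier columns $X_{<j}$.

Since $X_{<j}^TX_{<j}\succeq I$, we have

$$\|p_j\|^2\le\|X_{<j}^TX_j\|^2=\sum_{i<j}\Gamma_{ij}^2 .$$

Since $\|Xv\|\ge\|v\|$ for all $v$, we have $s_j\ge1$. Also $s_j\le\|X_j\|\le1+\Gamma_{jj}$. Hence $\|X_j-\Psi_j\|^2\le\sum_{i\le j}\Gamma_{ij}^2$.

For $i\le j$ we have $\kappa_j\le\sqrt{\kappa_i\kappa_j}$ and $\Gamma_{ij}^2\le\Gamma_{ii}\Gamma_{jj}$. Consequently

$$\|(X-\Psi)K^{1/2}\|_F^2\le\sum_{i\le j}\kappa_j\Gamma_{ij}^2\le\big(\operatorname{tr}K^{1/2}\Gamma\big)^2\le\frac{c^2}{\lambda}(\operatorname{tr}H\Gamma)^2 .$$

Finally, $\operatorname{tr}H\Gamma\le\operatorname{tr}R$ by (4). □

### A.2. Proof of Lemma 7

Scale so that $\lambda=1$. Let $\kappa_i\ge h_i\ge1$ be the ordered eigenvalues of $K$ and $H$. For $s>0$, put $K_s=K(K+sI)^{-1}$, $H_s=H(H+sI)^{-1}$ and

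$$g(s)=\log\frac{\det K_s}{\det H_s}=\sum_i\int_{h_i}^{\kappa_i}\frac{s\,dx}{x(x+s)} .$$

We have $K_s\succeq H_s$. Every eigenvalue of $H_s^{-1/2}K_sH_s^{-1/2}$ is therefore at least one, and so at most $e^{g(s)}$. This gives

$$K_s\preceq e^{g(s)}H_s\preceq \frac{e^{g(s)}}{1+s}\,H .$$

Suppose that $g(s)\le\psi(s)/4$ for all $s>0$. Then $e^{g(s)}\le\frac c2(1+s)^{1/4}$, and

$$K^{1/2}=\frac1\pi\int_0^\infty K_s\,\frac{ds}{\sqrt s}\ \preceq\ \frac{c}{2\pi}\Big(\int_0^\infty\frac{ds}{\sqrt s\,(1+s)^{3/4}}\Big)H\ \preceq\ \frac{3c}{\pi}H\ \prec\ cH .$$

Here the scalar integral is at most $\int_0^1s^{-1/2}ds+\int_1^\infty s^{-5/4}ds=6$. This contradicts the hypothesis, so some $s>0$ has $g(s)>\psi(s)/4$.

For every $x\ge1$ we have

$$\frac{s}{(x+s)\psi(s)}\le\frac1{\psi(x)} .$$

For $s\ge x$ this follows from $\psi(s)\ge\psi(x)$. For $s<x$ it follows from $s/\psi(s)\le x/\psi(x)$. Hence

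$$\frac14<\frac{g(s)}{\psi(s)}\le\sum_i\int_{h_i}^{\kappa_i}\frac{dx}{x\,\psi(x)}\le2\sum_i\int_{h_i}^{\kappa_i}\frac{dx}{(1+x)\psi(x)}=2\big(\Omega(K)-\Omega(H)\big).\qquad\square$$

### A.3. Proof of Theorem 5

The bounds below hold after any finite number of refits, so they also prove termination. For the analysis, close the last round with one extra refit, which is not counted. By continuity, every round ends with the non-strict form of (2). By Lemma 6, $H\succeq\lambda I$ holds throughout.

Let $\ell$ be the current number of columns of $V$. Let $D$ be the sum of the matrices $R$ over the completed rounds, and let $B=\lambda\sum xx^T$, summed over the appended vectors. Then

$$\operatorname{tr}B=\ell\lambda,\qquad Z=5\lambda I-D+B .$$

Lemma 6 and induction on the rounds give, after each refit,

$$VHV^T+D\preceq C+B. \tag{5}$$

**First step: the barrier.** We show that $Z\succ0$ throughout, and we bound $\ell$. At the start of a round, every unit $x\perp V$ has $x^TZ^{-1}x\le1/(2\lambda)$. Since $R\succeq0$ and $RV=0$,

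$$\operatorname{tr}Z^{-1}R\le\frac{\operatorname{tr}R}{2\lambda}\le\frac12 .$$

So $Z-R\succ0$. As $\log(1-u)\ge-2u$ on $[0,1/2]$, subtracting $R$ lowers $\log\det Z$ by at most $\operatorname{tr}R/\lambda$. Each append raises it by more than $\log(3/2)>2/5$. Using $\log u\le u-1$, we obtain

$$\frac{2\ell}5-\frac{\operatorname{tr}D}{\lambda}\le\log\det\frac{Z}{5\lambda}\le\frac{\ell\lambda-\operatorname{tr}D}{5\lambda}.$$

Thus $\ell\le4\operatorname{tr}D/\lambda$.

**Second step: the total residual.** Let $\Pi$ project onto the top $j$ eigenvectors of $C$. From $Z\succ0$ we get

$$\operatorname{tr}\Pi(D-B)\le5j\lambda .$$

From (5) and $H\succeq\lambda I$ we get

$$\operatorname{tr}(I-\Pi)(D-B)\le t_j(C)-\lambda\operatorname{tr}(I-\Pi)VV^T\le t_j(C)-(\ell-j)\lambda .$$

Adding these two bounds and $\operatorname{tr}B=\ell\lambda$ gives $\operatorname{tr}D\le t_j(C)+6j\lambda$. Minimizing over $j$ yields

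$$\operatorname{tr}D\le F,\qquad \ell\lambda\le4F. \tag{6}$$

**Third step: the error.** Consider the following list of pairs $(p,y)$ of a point and a code.

- A piece of $a$ with weight $w$ contributes $(\sqrt w\,a,\ \sqrt w\,V^Ta)$, with the frame $V$ of its round.
- A vector $x$ appended as column $i$ contributes $(\sqrt\lambda\,x,\ \sqrt\lambda\,e_i)$.

At the start of each round, $\sum py^T=VH$. Indeed, a round with new covariance $G$ changes this sum to $VH+GV=SV=V'H'$, and an append changes $VH$ to $[VH,\lambda x]$. At those times, the error of the list under the decoder $V$ is therefore

$$E=\sum\|p\|^2+\sum\|y\|^2-2\operatorname{tr}H .$$

An append leaves $E$ unchanged. A round increases it by

$$\operatorname{tr}G+\operatorname{tr}V^TGV-2\operatorname{tr}H'+2\operatorname{tr}H=\operatorname{tr}S+\operatorname{tr}K-2\operatorname{tr}H' .$$

By (3) and $\operatorname{tr}R\le\delta\lambda$, this is at most $(1+c^2\delta)\operatorname{tr}R$. So $E\le(1+c^2\delta)F$ at the end.

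The weights of the pieces of a point sum to one. By convexity, the squared error of its averaged code is at most the total error of its pieces. The error on the stream is thus at most $E$. If the codes are padded to a fixed length $r$ with $\ell\le r\le d$, extend the final $V$ by orthonormal columns.

**Fourth step: the refits.** By (6), at most $F/(\delta\lambda)$ rounds end with $\operatorname{tr}R=\delta\lambda$. Every other counted round raises $\Omega(H)$ by more than $1/8$, by Lemma 7 and $H'\succeq K$. No round lowers $\Omega(H)$. Appends leave it unchanged, because $\omega(1)=0$.

It remains to bound the final value. By (5) and (6),

$$\operatorname{tr}H\le\operatorname{tr}C+4F,\qquad t_j(H)\le t_j(C)+4F .$$

Use monotonicity and concavity of $\omega$ for the top $j$ eigenvalues of $H$, and $\omega(x)\le x$ for the rest. This gives

$$\Omega(H)\le j\,\omega\Big(1+\frac{\operatorname{tr}C+4F}{j\lambda}\Big)+\frac{t_j(C)+4F}{\lambda}.\qquad\square$$

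### A.4. Proof of Theorem 1

Apply Theorem 5 with $j=k$.

For part 1, take $\lambda=\epsilon\xi/(24k)$, $\delta=\epsilon/8$ and $c=2$. Then $F\le\mathrm{OPT}_k+\epsilon\xi/4$, and the error is at most

$$(1+\epsilon/2)(\mathrm{OPT}_k+\epsilon\xi/4)\le\mathrm{OPT}_k+\epsilon\xi. \tag{7}$$

The dimension is $O(k/\epsilon)$. The number of refits is $O(k/\epsilon^2+k\log\log(\gamma/\epsilon))$, which is $O(k/\epsilon^2+k\log\log\gamma)$.

For part 2, take $\lambda=\xi/(6k)$, $\delta=1$ and $c^2=\alpha/2-1$. Then $F\le2\xi$, so the error is at most $\alpha\xi$ and the dimension is at most $48k$. Since $\psi(1)=\Theta(\log\alpha)$, the number of refits is

$$O(k)+8k\,\omega(O(\gamma))=O\Big(k\log\Big(2+\frac{\log\gamma}{\log\alpha}\Big)\Big).\qquad\square$$

## B. Omitted Proofs for the Waiting Room

### B.1. Proof of Lemma 8

**Part 1.** At most $z$ inliers have squared norm above $\gamma\xi/z$. The outliers that are not rejected have total squared norm at most $\gamma\xi$. Both claims follow.

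**Part 2.** A raise sets $w_t\le\rho/\tau_t$, and $Q$ only grows. So $w_t\tau_t\le\rho$ always holds. Split $\Sigma=\Sigma_{\rm in}+\Sigma_{\rm out}$ by inliers and outliers. Then $\operatorname{tr}Q^{-1}\Sigma_{\rm out}\le z\rho=k$.

Fix $\Lambda\ge\mu$. Let $G$ be the function $x\mapsto\min\{1,\Lambda/x\}$ applied to $\Sigma$, so that $F_\Lambda(\Sigma)=\operatorname{tr}G\Sigma$. Since $\min\{1,\Lambda/x\}\le2\Lambda/(\mu+x)$, we have $G\preceq2\Lambda Q^{-1}$. Hence $\operatorname{tr}G\Sigma_{\rm out}\le2k\Lambda$.

The $i$th eigenvalue of $G^{1/2}\Sigma_{\rm in}G^{1/2}$ is at most $\Lambda$, because $\Sigma_{\rm in}\preceq\Sigma$. It is also at most $\lambda_i(\Sigma_{\rm in})$, because $G\preceq I$. So $\operatorname{tr}G\Sigma_{\rm in}\le\mathrm{OPT}_k+k\Lambda$, and

$$F_\Lambda(\Sigma)\le\mathrm{OPT}_k+3k\Lambda .$$

Taking $\Lambda=\mu$ gives the first claim. Taking $\Lambda=\xi/k$ gives $F_\Lambda(\Sigma)\le4\xi$. Then at most $4k$ eigenvalues exceed $\Lambda$, and the others sum to at most $4\xi$.

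**Part 3.** Suppose the room holds $m$ clean points, with weighted covariance $\Sigma_0$. Each has $w_t\tau_t\ge\rho/2$, and $t_k(\Sigma_0)\le m\rho\mu/4$. Hence

$$\frac{m\rho}2\le\operatorname{tr}Q^{-1}\Sigma_0\le\operatorname{tr}(\mu I+\Sigma_0)^{-1}\Sigma_0\le k+\frac{m\rho}4 .$$

So $m\le4k/\rho=4z$.

**Part 4.** We use the determinant argument for online leverage scores (Cohen et al., 2016). If a point enters the room and is not released at once, its first raise multiplies $\det Q$ by $1+\rho\ge e^{\rho/2}$. By parts 1 and 2,

$$\log\det(Q/\mu)\le4k\log\Big(1+\frac{2\gamma\xi}{4k\mu}\Big)+\frac{4\xi}{\mu}=4k\log(1+6\gamma/\epsilon)+\frac{48k}{\epsilon}.$$

Divide by $\rho/2$ and add the rejected points. □

### B.2. Proof of Theorem 3

The released points have covariance $C\preceq\Sigma$, and $6\lambda=\mu$. Apply Theorem 5 with $j=4k$, together with parts 1 and 2 of Lemma 8. The dimension is $O(k/\epsilon)$, and the number of refits is $N=O(P)$. By (7), the error on the released points is at most $\mathrm{OPT}_k+\epsilon\xi$.

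In every mode, an unmarked point is released, and its output equals the code given to it by Algorithm 1. For a provisional code in mode 2, this holds because $V$ did not change between the point's arrival and the end of its processing. So the error bound applies to the unmarked points. The outputs use the encoders of Algorithm 1 in their original order, so there are at most $2N+1$ phases.

It remains to count the marks. In modes 1 and 2, a point released at once is never marked, so part 4 of Lemma 8 applies. In every mode, only $O(z/\epsilon)$ points are rejected, are outliers, or are inliers that are not clean.

Consider the remaining points in mode 2. Such a point is marked only at a refit or at the end of the stream. If it is marked at a refit, then it is the latest arrival or was in the room just before that arrival. By part 3, at most $(4z+1)(N+1)=O(zP)$ such points are marked.

In mode 3, part 3 shows that the room holds $O(z/\epsilon)$ points at all times, including at the end. □

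## C. Omitted Proofs for Tightness

Both constructions use nearly parallel vectors of growing length, as does the example of Bhaskara et al. (2019).

### C.1. Proof of Theorem 2

**The input.** Let $J\ge1$ be the largest integer with $q^{6\cdot3^J}\le\gamma$. Put

$$m=64(r+1),\qquad\theta_j=q^{-3^j},\qquad\sigma_j^2=\frac\xi k\,\theta_j^{-5}.$$

Let $\nu$ be an integer larger than twice the budget of marks. Use $\max\{1,\lfloor k/2\rfloor\}$ mutually orthogonal blocks. Each block consists of orthonormal vectors $u_0,v_0$ and $J$ further groups of $m$ coordinates.

In each block, for $j=1,\dots,J$, independently draw two vectors supported on group $j$. The first, $g_j$, is a uniform standard basis vector. The second, $g_j'$, is uniform in $\{\pm m^{-1/2}\}^m$. Set

$$u_j=u_{j-1}+\theta_jg_j,\qquad v_j=v_{j-1}+\theta_jg_j',\qquad a=\sigma_ju_j,\qquad b=\sigma_jv_j .$$

Send a *batch* of $\nu$ copies of $a/\sqrt\nu$ and $\nu$ copies of $b/\sqrt\nu$. If $k=1$, omit $b$ and $v_j$. The total number of batches is $n_0\ge kJ/3$.

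The final vectors $u_J,v_J$ of all blocks span at most $k$ dimensions. The squared distance of $a$ or $b$ to this span is at most

$$\sigma_j^2\sum_{i>j}\theta_i^2\le2\sigma_j^2\theta_j^6=2\theta_j\xi/k .$$

Hence $\mathrm{OPT}_k\le2\xi\sum_j\theta_j\le\xi$. Also $\|a\|^2,\|b\|^2\le2\sigma_j^2$, so $\|A\|_F^2\le4\xi\theta_J^{-5}\le\gamma\xi$. Every outcome is therefore a valid input.

**Hard batches.** Condition on the algorithm's randomness and on all earlier batches. This fixes the encoder $f$ held just before the current batch. Put $\tilde f(x)=\sqrt\nu f(x/\sqrt\nu)$. Call the batch *hard* if, for every isometry $\Phi$, one of its vectors $x\in\{a,b\}$ satisfies

$$\|x-\Phi\tilde f(x)\|^2\ge256\,\alpha\xi/k .$$

We claim that the batch is hard with conditional probability at least $1/8$. Write $\sigma=\sigma_j$ and $\theta=\theta_j$, and note that $\sigma^2\theta^4\ge q\xi/k$.

*Case (i).* Here $\tilde f=W$ is a linear contraction. Let $L$ be the span of its rows and $u_{j-1}$. Then

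$$\|a\|^2-\|Wa\|^2\ge\sigma^2\theta^2\operatorname{dist}(g_j,L)^2 .$$

The squared projections of the $m$ basis vectors onto $L$ sum to at most $r+1$. So $\operatorname{dist}(g_j,L)^2\ge1/4$ with probability at least $1/2$. In that event,

$$\|a-\Phi Wa\|^2\ge(\|a\|-\|Wa\|)^2\ge\sigma^2\theta^4/128,$$

and the batch is hard.

*Case (ii).* We count sign patterns, as in the sign-rank bound of Alon et al. (1985). With the fixed number $s=\sigma^2\langle u_{j-1},v_{j-1}\rangle$, we have

$$\langle a,b\rangle=s+\sigma^2\theta^2\langle g_j,g_j'\rangle .$$

Let $y_1,\dots,y_m$ be the values of $\tilde f(a)$ for the $m$ choices of $g_j$. Halfspaces in $\mathbb R^r$ have VC dimension $r+1$. By the lemma of Sauer (1972), the set $\{i:\langle y_i,y\rangle>s\}$ therefore takes at most $(em/(r+1))^{r+1}=(64e)^{r+1}$ values as $y$ ranges over $\mathbb R^r$.

By Hoeffding's inequality, the set of positive coordinates of $g_j'$ differs from a fixed set in fewer than $m/4$ places with probability at most $e^{-m/8}$. Since $(64e)^{r+1}e^{-m/8}\le1/2$, with probability at least $1/2$ it differs from each of the above sets in at least $m/4$ places. In particular this holds for the set given by $y=\tilde f(b)$. As $g_j$ is independent of $g_j'$, with probability at least $1/8$ we have

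$$|\langle a,b\rangle-\langle\tilde f(a),\tilde f(b)\rangle|\ge\sigma^2\theta^2/\sqrt m. \tag{8}$$

Put $\zeta=\sigma\theta^2/(4\sqrt m)\le\sigma$. If an isometry decoded both $a$ and $b$ to within distance less than $\zeta$, the left side of (8) would be less than $2\sqrt2\,\sigma\zeta+\zeta^2\le4\sigma\zeta$. This contradicts (8). Since $m\le128r$, we have $\zeta^2\ge256\,\alpha\xi/k$, so the batch is hard.

**Counting.** Suppose first that $n_0\ge128$. The number of hard batches stochastically dominates a binomial variable with parameters $n_0$ and $1/8$. It is therefore at least $n_0/16$ with probability at least $1-e^{-n_0/128}>1/2$. Fix an outcome in which this happens and the algorithm meets its guarantees.

At least half of the copies of each vector are unmarked. So a hard batch during which the encoder is not replaced contributes at least $128\,\alpha\xi/k$ to the error. There are at most $k/128\le n_0/32$ such batches. Hence $P\ge n_0/32$.

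If instead $n_0<128$, then $P\ge1>n_0/128$. In both cases $P\ge kJ/384$. By the maximality of $J$,

$$\frac{\log\gamma}{\log q}<18\cdot3^J\le54^J,$$

which proves the theorem. □

### C.2. Proof of Theorem 4

We may assume that the algorithm marks at most some finite number $m$ of points on every valid input. Put

$$q=10\alpha P,\qquad\eta^2=5\alpha\xi,\qquad\sigma_j^2=q^j\eta^2,\qquad\nu=\lfloor z/P\rfloor,\qquad J=\Big\lfloor\frac{\log\gamma}{\log q}\Big\rfloor-2 .$$

The claim is trivial unless $J\ge1$. Start with a unit vector $u$. In step $j$, send a *probe* consisting of $\nu$ copies of $\sigma_ju/\sqrt\nu$. There are three cases.

1. The encoder is replaced during the probe. Go to the next step.
2. It is not replaced, and more than half of the probe is marked. Go to the next step.
3. Otherwise, at least half of the probe is embedded by one matrix $W$. Choose a unit vector $g\in\ker W$ orthogonal to all earlier points. Replace $u$ by $u+(\eta/\sigma_j)g$, and then send $2m+1$ copies of $\sigma_ju/\sqrt{2m+1}$.

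Stop after $J$ steps, or once case 3 has occurred $P$ times.

Label the probes of case 3 as outliers and all other points as inliers. There are at most $P\nu\le z$ outliers. The inliers of step $i$ have covariance $\sigma_i^2uu^T$, for the value of $u$ after that step. So the total squared distance of the inliers to the final line is at most

$$\sum_{j\text{ in case 3}}\ \sum_{i<j}\frac{\sigma_i^2\eta^2}{\sigma_j^2}\le\frac{2P\eta^2}{q}=\xi .$$

Since $k\ge2$, we may relabel any one outlier probe as inliers and still have $\mathrm{OPT}_k\le\xi$. We always have $\|u\|^2\le2$. So under each of these labelings the inliers have total squared norm at most $6\sigma_J^2\le q^{J+2}\xi\le\gamma\xi$. All these labelings are valid, and the algorithm behaves identically on them.

Suppose a step of case 3 contains no replacement. Label its probe as inliers, and let $x=\sigma_ju$ for the value of $u$ before the step. At least half of each of its two groups of points is unmarked, and $Wg=0$. For every decoder $\Phi$, the error is then at least

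$$\tfrac12\|x-\Phi Wx\|^2+\tfrac12\|x+\eta g-\Phi Wx\|^2\ge\eta^2/4>\alpha\xi ,$$

a contradiction.

Every step of case 1 or 3 therefore contains a replacement, so there are fewer than $P$ such steps. The construction thus runs for all $J$ steps, and at least $J-P$ of them are of case 2. Each of those marks at least $\nu/2\ge z/(4P)$ points, which gives the stated bound. □
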